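# Timelines and Matroids: The Two-Row Layout Constraint Needs Θ(N^{3/4}) Matroids in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The TimeMachine system of Althoff et al. selects timeline events under a layout constraint: with $n$ rows, no window as wide as one box may hold more than $n$ events. Its $1/3$ approximation guarantee rests on a theorem that this constraint is a 2-system. We ask whether that theorem can be strengthened to a description by few matroids. For two rows, we prove that $\Theta(N^{3/4})$ matroids are necessary and sufficient in the worst case over $N$ events. For any fixed $n$, we then let the description accept some sets that need up to $h$ rows. In the worst case, one matroid suffices for $h=2n$, $\Theta(\log N)$ are necessary and sufficient for $h=2n-1$, and polynomially many are necessary for $n\le h\le 2n-2$. The lower bounds hold for arbitrary matroids and even for matchoids. They concern descriptions on the event set itself and are not hardness-of-approximation results.

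## 1. Introduction

A timeline has room for only a few of the events in a person's life. Each event is drawn as a box of fixed width, and overlapping boxes must go in different rows. Choosing the events is therefore a constrained optimization problem, and the structure of the constraint determines which algorithms apply.

To see the difficulty, take one row, unit-width boxes, and events at times $0$, $0.6$ and $1.2$. The middle event blocks the other two, although they fit together. So the feasible sets do not form a matroid. Allowing $n$ events in each cell of a fixed unit grid does give a matroid, but its independent sets may need $2n$ rows. One might hope that a few more matroids would repair this.

Althoff et al. [2] proved that the layout constraint is a 2-system and deduced that greedy selection achieves ratio $1/3$ for their monotone submodular objective. An intersection of two matroids is a special 2-system for which local search achieves $1/2-\varepsilon$ [13]. Other algorithms have guarantees that depend on the number of matroids in which an element takes part [4]. A short matroid description would make these results directly available for timelines.

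**Present work.** We study how far the 2-system theorem can be strengthened in this direction. Let $\mu(N;n,h)$ be the worst-case number of matroids, over sets of at most $N$ events, whose intersection accepts every $n$-row timeline and accepts only $h$-row timelines. For two rows, the stack height in the user study of [2], we determine its order for every $h$:

| Rows allowed | $h\ge4$ | $h=3$ | $h=2$ (exact) |
|---|---|---|---|
| $\mu(N;2,h)$ | $1$ | $\Theta(\log N)$ | $\Theta(N^{3/4})$ |

Our lower bounds show that a matroid which rejects many overcrowded sets must also reject a feasible one. The $N^{3/4}$ upper bound embeds the events in a finite geometry without triangles. Partition and laminar matroids cannot achieve it, since linearly many of them are needed.

Our contributions are the following.

1. A tight bound of $\Theta(N^{3/4})$ for exact descriptions with two rows. The lower bound holds for every fixed $n\ge2$ (Section 3).
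2. A polynomial lower bound, for each fixed $n\ge 2$, that holds even when $2n-2$ rows are allowed (Section 4.2).
3. A tight bound of $\Theta(\log N)$, for each fixed $n$, when $2n-1$ rows are allowed (Sections 4.1 and 4.3).

## 2. Describing Layouts by Matroids

We define the problem in Section 2.1 and reduce it to a question about ordered sets in Section 2.2.

### 2.1 Independence Families

Let $E$ be a finite set of events with timestamps $\tau(e)$, scaled so that boxes have width 1. A *window* is an interval $[t,t+1)$. The layout constraint of [2] is the family $\mathcal I_n$ of sets that have at most $n$ events in every window.

**Matchoids.** A *$p$-matchoid* is a collection of matroids $M$ on ground sets $E(M)\subseteq E$, with each event in at most $p$ ground sets. A set is independent if it contains no circuit of any of these matroids. An intersection of $p$ matroids is a special case. We write $r$ for rank and $\mathrm{cl}$ for closure.

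**Extendible families.** A downward closed family is *$p$-extendible* [14] if, whenever $S\subseteq T$, $e\notin T$, and both $T$ and $S+e$ are independent, deleting at most $p$ elements of $T\setminus S$ makes $T+e$ independent. Every $p$-matchoid is $p$-extendible, and every $p$-extendible family is a $p$-system [3, 14]. The theorem of [2] moves one step along this hierarchy by an elementary argument.

**Proposition 2.1.** *$\mathcal I_n$ is 2-extendible.*

*Proof.* From $T\setminus S$ delete a latest event at or before $\tau(e)$ and an earliest event after $\tau(e)$, if they exist. A window overloaded by $T+e$ holds exactly $n+1$ of its events, including $e$ and an event of $T\setminus S$. Being an interval, it holds one of the deleted events. ∎

The rest of the paper concerns the next step.

**Definition 2.2.** An *$(n,h)$-description* of $E$ is a collection of matroids whose family $\mathcal J$ of independent sets satisfies $\mathcal I_n\subseteq\mathcal J\subseteq\mathcal I_h$. Let $\mu(N;n,h)$ be the least $p\ge1$ such that every set of at most $N$ events has such a description by $p$ matroids. Define $\mu_{\rm loc}(N;n,h)$ in the same way using $p$-matchoids.

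Clearly $\mu_{\rm loc}\le\mu$. We prove all lower bounds for $\mu_{\rm loc}$ and all upper bounds for $\mu$.

Call a matroid *admissible* if every member of $\mathcal I_n$ inside its ground set is independent. All matroids in a description are admissible. Their circuits have at least $n+1$ elements, and direct sums of admissible matroids are admissible.

### 2.2 Two-Column Instances

A *column* is a window $[k,k+1)$ with $k$ an integer. Every window lies within two consecutive columns. Allowing $n$ events per column therefore gives $\mu(N;n,h)=1$ for $h\ge2n$.

Suppose that each pair of consecutive columns has a description by $p$ matroids. Taking direct sums over the pairs with even $k$, and separately over those with odd $k$, describes $E$ by $2p$ matroids. So it suffices to treat two columns.

Call the events of the earlier column *$A$-events* and those of the later column *$B$-events*. Order all events by the fractional parts of their timestamps, putting $A$-events first in a tie, and denote this order by $\prec$. Every linear order on $A$-events and $B$-events arises in this way.

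An $A$-event $a$ and a $B$-event $b$ share a window exactly when $b\prec a$. Call a set *crowded* if all its $B$-events precede all its $A$-events. Then $\mathcal I_n$ consists of the sets with no crowded subset of size $n+1$. In particular:

> **(F)** A union of $n$ sets, each a single event or a pair $\{a,b\}$ with $a\prec b$, belongs to $\mathcal I_n$.

**Cut matroids.** For the upper bounds, place the events in order in a sequence of slots, some of which may be empty. For a run $v$ of consecutive slots and a slot boundary $c$, let $W(v,c)$ consist of the $B$-events of $v$ before $c$ and the $A$-events of $v$ after $c$. This set is crowded. Hence the *cut matroid* on $W(v,c)$, whose independent sets are those of size at most $n$, is admissible.

## 3. Exact Descriptions

In this section $n=2$ unless stated otherwise. We prove the lower bound in Section 3.1. Section 3.2 introduces the matroids that we use in Section 3.3 to match it.

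### 3.1 Lower Bound

Fix an integer $q\ge1$. The instance begins with $q^3$ consecutive *blocks*. Block $v$ consists of a group $B_v$ of $q$ $B$-events followed by a group $A_v$ of $q$ $A$-events. After all blocks comes a group $P$ of $q^4$ $A$-events. There are $3q^4$ events in total.

A *target* is a triple $\{b,a,x\}$ with $b\in B_v$ and $a\in A_v$ for the same $v$, and with $x\in P$. All $q^9$ targets are crowded, so each is a circuit of some matroid in any $(2,2)$-description.

**Lemma 3.1.** *Let $M$ be an admissible matroid whose ground set has $\lambda$ events in the blocks and $\sigma$ events in $P$. At most $2q^2\lambda+7q^2\sigma$ targets are circuits of $M$.*

*Proof.* A *line* is a flat of rank 2 and a *plane* is a flat of rank 3. All pairs are independent, so two distinct lines share at most one event. If they share one, they span a plane.

A line *belongs to block $v$* if it meets $A_v$, $B_v$ and $P$. Below, $a_v$ and $b_v$ denote events of $A_v$ and $B_v$. By (F), the sets $\{a_u,b_v,x\}$ and $\{a_u,b_v,a_v,b_z\}$ are independent when $u<v<z$. So a line belongs to at most one block, and

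$$\text{a plane contains lines of at most two blocks.}\tag{1}$$

For a line $L$ of block $v$, let $\alpha,\beta,\xi$ count its events in $A_v,B_v,P$, and give it weight $w=\alpha\beta$. The number of target circuits is $\sum_L w(L)\xi(L)$. We split this sum into three parts.

**Fat lines.** Call $L$ *fat* if $\alpha,\beta\ge2$. Fat lines of blocks $u<v$ cannot meet, because their plane would contain two events of $A_u$ and two of $B_v$, contradicting (F). So the fat lines through an event $x\in P$ all belong to one block. Each pair $(a,b)$ lies on only one line, so their total weight is at most $q^2$. Fat lines thus contribute at most $q^2\sigma$.

**Short lines.** Every other line is *thin* and has exactly $w+1$ events in its block. If block $v$ has $\lambda_v\le2q$ events in $E(M)$, counting ordered pairs shows that its thin lines satisfy $\sum w(w+1)\le2q\lambda_v$. Hence

$$\sum_{L\text{ thin}}w(L)^2\le2q\lambda,\qquad \sum_{L\text{ thin}}w(L)\le q\lambda\le2q^5.\tag{2}$$

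Call a thin line *short* if $\xi\le qw$. By (2), short lines contribute at most $2q^2\lambda$.

**Long lines.** The remaining thin lines are *long* and satisfy $\xi-1\ge qw$. For $x\in P\cap E(M)$, let $\deg(x)$ be the total weight of the long lines through $x$. It remains to bound $\sum_x\deg(x)$. Lines through $x$ are disjoint apart from $x$, so each block contributes at most $2q$ to $\deg(x)$.

Let $L,L'$ be long lines through $x$. Call $(L,x,L')$ *good* if the two lines belong to different blocks and $L'$ is the only line of its block in the plane they span.

Fix $x$ and $L'$, with $L'$ belonging to block $v$. A plane containing $L'$ and another line of block $v$ is spanned by $L'$ and one further event of that block. There are at most $2q-2$ such planes. By (1), each contains lines of at most one block other than $v$. So the lines $L$ for which $(L,x,L')$ is not good belong to at most $2q-1$ blocks, and their total weight is at most $4q^2$. Writing $y_+=\max(y,0)$, we obtain

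$$Z:=\sum_{(L,x,L')\text{ good}}w(L)\big(\xi(L')-1\big)\ \ge\ q\sum_x\deg(x)\big(\deg(x)-4q^2\big)_+\ \ge\ q\sum_x\big(\deg(x)-4q^2\big)_+^2 .$$

Now fix $L$. We claim that the sets $(L'\cap P)\setminus L$ from its good triples are pairwise disjoint. If $y$ lay in the sets of two different lines $L'$ and $L''$, the plane $\mathrm{cl}(L+y)$ would contain both lines. By (1) they would belong to the same block, contradicting goodness. With (2), this gives $Z\le2q^5\sigma$.

Therefore $\sum_x(\deg(x)-4q^2)_+^2\le2q^4\sigma$. Cauchy–Schwarz yields
$$\sum_x\deg(x)\le(4+\sqrt2)q^2\sigma\le6q^2\sigma.$$
Adding the three parts proves the lemma. ∎

**Theorem 3.2.** *For all $n\ge2$ and $q\ge1$, $\ \mu_{\rm loc}(3q^4+n-2;\,n,n)\ge q^3/11$.*

*Proof.* For $n=2$, sum Lemma 3.1 over a $p$-matchoid. We have $\sum\lambda\le2pq^4$ and $\sum\sigma\le pq^4$, so $q^9\le11pq^6$.

For $n>2$, append a set $U$ of $n-2$ further $A$-events. Each target together with $U$ is a circuit of some matroid $M$ of the description, so the target is a circuit of the contraction $M/U$. This contraction is admissible for two rows, since $T\in\mathcal I_2$ implies $T\cup U\in\mathcal I_n$. The same count now applies. ∎

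**Laminar matroids.** For $n=2$, take $m$ blocks with one event per group and $P=\{x\}$. A target that is a circuit of a laminar matroid lies in a laminar set of capacity 2. Two such sets share $x$ and so are nested. If they cover targets of blocks $u<v$, the larger set contains the feasible triple $\{a_u,b_v,x\}$. An admissible laminar matroid therefore covers at most one target, and $\lfloor(N-1)/2\rfloor$ of them are needed.

### 3.2 Triangle-Free Matroids

Consider a family of subsets, called *rays*, of a finite set. The family is *triangle-free* if any two rays share at most one element and no three rays meet pairwise in three distinct elements.

**Lemma 3.3.** *Given a triangle-free family, call a set dependent if it has at least five elements, has three elements on a ray, or consists of four elements in the union of two intersecting rays. This defines a matroid.*

*Proof.* The independent sets are downward closed. For independent $I$ with $|I|\le3$, let $S(I)$ consist of $I$ and all $e$ for which $I+e$ is dependent. It suffices to show that $S(I)$ contains no independent set of size $|I|+1$. For $|I|\le2$, the set $S(I)$ is $I$ or a ray through two elements of $I$, so this is clear. Let $|I|=3$.

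*Case 1: $I\subseteq L\cup L'$ for two intersecting rays.* By triangle-freeness, any other ray meets $L\cup L'$ at most once. We show that $S(I)\subseteq L\cup L'$, which suffices.

If $e$ lies on a ray with two elements of $I$, that ray is $L$ or $L'$. Suppose instead that $I+e$ lies in two intersecting rays. One of them contains exactly two elements of $I$, and we may assume it is $L$. The other contains the third element of $I$ and a point of $L$, so it is $L'$.

*Case 2: there are no such rays.* Then at most one ray contains two elements of $I$, because two such rays would intersect and cover $I$. So $S(I)$ is $I$, or one ray plus one element. Neither contains an independent 4-set. ∎

### 3.3 Upper Bound

The geometry below is the affine part of the classical generalized quadrangle of order $(q,q^2)$ [15]. We place each block of events on two parabolas so that all its $A$–$B$ pairs lie on lines of this geometry.

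**Lemma 3.4.** *Let $v$ be a run of $2m$ slots. There are $O(m^{3/4})$ admissible matroids on events of $v$ with the following property. If $b\prec a\prec x$, where $b$ is a $B$-event in the left half, $a$ is an $A$-event, and $x$ is an $A$-event in the right half, then $\{b,a,x\}$ is dependent in one of them.*

*Proof.* By Bertrand's postulate, there is an odd prime $q=O(m^{1/4})$ such that $k=\lfloor q/3\rfloor$ satisfies $kq^3\ge m$. Split the left half into at most $kq^2$ consecutive blocks of at most $q$ slots. Take the cut matroid on $W(v,c)$ for the right end $c$ of each block. These matroids handle every triple in which $a$ lies outside the block of $b$. We handle the other triples with $q^3$ further matroids.

**Geometry.** Fix a non-square $\nu\in\mathbb F_q$. Consider the affine lines of $\mathbb F_q^4$ whose direction has the form
$$\delta(s,t)=(1,\ s,\ t,\ s^2-\nu t^2).$$
Along any line of the $(s,t)$-plane, $s^2-\nu t^2$ is a quadratic with nonzero leading coefficient. It agrees with an affine function in at most two points, so any three distinct vectors $\delta(s,t)$ are linearly independent. The sides of a triangle have distinct, linearly dependent directions. Hence our lines are triangle-free.

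**Embedding.** Give the blocks distinct labels $(z,c,w)\in\{0,2,\dots,2k-2\}\times\mathbb F_q^2$. Number the slots of each block by distinct elements of $\mathbb F_q$. In block $(z,c,w)$, map

$$\text{an $A$-event in slot }s\ \mapsto\ (z,\ c-s,\ c,\ w-s^2),$$
$$\text{a $B$-event in slot }t\ \mapsto\ (z+1,\ c,\ c+t,\ w-\nu t^2).$$

Give the $A$-events of the right half distinct labels $(z,y)\in\{2k,\dots,3k-1\}\times\mathbb F_q^3$. For a shift $g\in\mathbb F_q^3$, map such an event to $(z,y+g)$. For each $g$, the whole map is injective.

Let $b\prec a$ lie in one block, in slots $t$ and $s$. Their images differ by $\delta(s,t)$, so they span one of our lines, $\ell_{ab}$. This line determines the pair. Indeed, its direction gives $s$ and $t$, and $s\ne t$. The third coordinate minus the second is therefore injective along the line, and it equals $s$ at the image of $a$.

**Matroids.** Fix $g$. For each such pair, form a ray from $b$, $a$, and the right-half $A$-events mapped onto $\ell_{ab}$. Distinct rays lie on distinct lines, so the rays are triangle-free. Let $M_g$ be the matroid of Lemma 3.3. The line $\ell_{ab}$ takes every value in its first coordinate. So for each right-half $A$-event $x$, some shift puts $x$ on the ray of $(b,a)$.

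It remains to check that $M_g$ is admissible. Five events include three from one column. Each ray has exactly one $B$-event, which is its first event, so rays are crowded. Finally, take four events in the union of two rays. Either three of them are $A$-events, or they are the two $B$-events together with two $A$-events. In the latter case, the earlier $B$-event precedes both $A$-events. Thus every dependent set contains a crowded triple. ∎

We can now prove the main result.

**Theorem 3.5.** *Both $\mu(N;2,2)$ and $\mu_{\rm loc}(N;2,2)$ are $\Theta(N^{3/4})$.*

*Proof.* Theorem 3.2 gives the lower bound. For the upper bound, place a two-column instance in $2^D<2N$ slots and halve it recursively. Apply Lemma 3.4 to each resulting run, and combine the runs of equal length by direct sums. This uses $\sum_{i\le D}O(2^{3i/4})=O(N^{3/4})$ matroids.

A crowded triple with one $B$-event is rejected at the smallest run that contains it. Reversing the order and exchanging $A$ with $B$ preserves crowdedness, so the same construction handles triples with two $B$-events. One partition matroid handles the triples within a column. ∎

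## 4. Descriptions with Extra Rows

We now return to general $n$ and ask how much is saved by allowing $h>n$ rows. We give a construction, then two lower bounds, and then a consequence for event selection.

### 4.1 Upper Bounds

**Theorem 4.1.** *For all integers $n,j\ge1$,*
$$\mu\big(N;\,n,\ 2n-\lceil n/2^{j-1}\rceil\big)\le2j\big(\lceil N^{1/j}\rceil+1\big).$$
*In particular, $\mu(N;n,2n-1)\le6\lceil\log_2N\rceil$ for $N\ge2$.*

*Proof.* Let $m=\lceil N^{1/j}\rceil$. Place a two-column instance in $m^j$ slots and split it recursively into $m$ equal runs. Each run $v$ at depth $0,\dots,j-1$ has $m+1$ boundaries of subruns, counting its two ends. For each depth and each boundary index, take the direct sum of the corresponding cut matroids. This gives $j(m+1)$ admissible matroids.

Let $T$ be crowded and independent in all of them. Some slot boundary $c$ has all $B$-events of $T$ before it and all $A$-events of $T$ after it. Choose nested runs $v_0\supseteq\dots\supseteq v_{j-1}$, one at each depth, such that $c$ is one of the $m+1$ boundaries in $v_{j-1}$. Put $t_i=|T\cap v_i|$. Then $t_{j-1}\le n$.

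Let $c',c''$ be the two ends of $v_{i+1}$. Both $W(v_i,c')$ and $W(v_i,c'')$ contain the events of $T$ in $v_i\setminus v_{i+1}$. Together they also contain all events of $v_{i+1}$. Hence $2(t_i-t_{i+1})+t_{i+1}\le2n$, that is,
$$2n-t_i\ge(2n-t_{i+1})/2.$$
It follows that $|T|=t_0\le2n-n/2^{j-1}$. Section 2.2 accounts for the factor 2. For the last statement, take $j=\lceil\log_2N\rceil$. ∎

### 4.2 A Polynomial Lower Bound

**Nested instances.** The instance $G(K,L)$ is built on an ordered complete $K$-ary tree with levels $0,\dots,L$. The root has a group of $K$ $B$-events. Every other node $v$ has groups $B_v$ and $A_v$ of $K$ events each.

List the root group first, followed by the subtrees of its children in order. To list the subtree of a non-root node $v$, list $B_v$, then the subtrees of its children, then $A_v$. For $K\ge2$ there are at most $4K^{L+1}$ events.

The groups along a root-to-leaf path form a crowded set. If $u$ is an earlier sibling of $v$, then (F) gives

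$$\text{any $n$ events of $A_u$ and any $n$ events of $B_v$ together lie in }\mathcal I_n.\tag{3}$$

**Theorem 4.2.** *Fix integers $2\le d\le n$. Then*
$$\mu_{\rm loc}(N;n,2n-d)=\Omega_n\big(N^{\lfloor d/2\rfloor/n}\big).$$

*Proof.* Let $c=\lfloor d/2\rfloor$, $R=n-d+1$ and $L=\lceil R/c\rceil$. Write $R=c_1+\dots+c_L$ with integers $1\le c_i\le c$. Note that $L+1\le(n-d+2c)/c\le n/c$. Consider a $p$-matchoid that is an $(n,2n-d)$-description of $G(K,L)$, where $K\ge4n^2$.

A *trial* chooses a uniformly random root-to-leaf path. It then draws $d-1$ events from the root group and, at each level $i\ge1$, $c_i$ events from each of the two groups on the path. Draws are uniform and independent. A trial thus has $2n-d+1$ *positions*, each holding an event. With probability at least $1/2$ these events are distinct. In that case they contain a circuit of some matroid, because they are crowded.

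For a matroid $M$ and a set $S$ of at least $n+1$ positions, let $\Omega(M,S)$ be the set of trials whose events at $S$ are distinct and form a circuit of $M$.

Call a level *double* if $S$ has both an $A$-position and a $B$-position there. Some level is double, since otherwise $|S|\le d-1+R=n$. Let $\ell$ be the deepest double level. The set $S$ also has a position at a level smaller than $\ell$, since otherwise $|S|\le R+c\le n$. Fix one such position, and let $e_S$ be its event. We claim that

$$\Pr[\Omega(M,S)]\le\frac{2n+1}{K}\,\Pr[e_S\in E(M)].\tag{4}$$

Fix an $A$-position and a $B$-position of $S$ at level $\ell$. Partition the trials into classes in three ways:

1. by all choices except the event at the fixed $A$-position;
2. by all choices except the event at the fixed $B$-position;
3. by all nodes and events chosen at levels smaller than $\ell$.

Starting from $\Omega(M,S)$, repeatedly delete all surviving trials of a class in either of two situations. The first is a class of type 1 or 2 with fewer than $n$ survivors. The second is a class of type 3 whose survivors all use the same node at level $\ell$.

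Each class is emptied at most once. This removes at most an $n/K$ fraction of a class of type 1 or 2, and at most a $1/K$ fraction of a class of type 3. The event $e_S$ is constant on every class, and it lies in $E(M)$ if the class meets $\Omega(M,S)$. So if (4) fails, some trials survive.

In that case, take two survivors in one class of type 3 that use different nodes $u,v$ at level $\ell$, with $u$ the earlier sibling. Let $C,C'$ be their circuits. The surviving classes of types 1 and 2 show that $\mathrm{cl}(C)$ contains $n$ events of $A_u$ and that $\mathrm{cl}(C')$ contains $n$ events of $B_v$. By (3), $r(C\cup C')\ge2n$.

Let $S$ have $s$ positions at levels smaller than $\ell$ and $w$ other positions. By the choice of $\ell$,
$$s\le d-1+2\sum_{1\le i<\ell}c_i,\qquad w\le2c_\ell+\sum_{i>\ell}c_i .$$
The two circuits share the events at those $s$ positions. These form a proper subset of $C$ and so are independent. Submodularity gives
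$$r(C\cup C')\le2(s+w-1)-s\le d-3+2R+2c_\ell\le2n-1.$$
This contradiction proves (4).

Sum (4) over all matroids and over the at most $2^{2n-1}$ sets $S$. We get $1/2\le2^{2n-1}(2n+1)p/K$, so $p\ge K/(4^n(2n+1))$. Finally, take $K=\lfloor(N/4)^{c/n}\rfloor$. ∎

### 4.3 A Logarithmic Lower Bound

**Theorem 4.3.** *For each fixed $n\ge1$, $\ \mu_{\rm loc}(N;n,2n-1)\ge(1/4-o(1))\log_2N$. Hence both $\mu(N;n,2n-1)$ and $\mu_{\rm loc}(N;n,2n-1)$ are $\Theta(\log N)$.*

*Proof Sketch.* The complete proof is in the Appendix. We line up many copies of $G(K,n-1)$ and many groups of $A$-events. We show that most pairs formed by a root event and a later $A$-event from these groups lie in a large flat of rank $n$. The large flats of one matroid are almost disjoint on each group, so they behave like the parts of a partition matroid. A charging argument then shows that each matroid accounts for only a constant number of the $\log N$ distance scales. ∎

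### 4.4 Consequence for Event Selection

The partition matroid that allows $n$ events per column overestimates the optimum of a nonnegative submodular objective by a factor of at most 2. To see this, split an independent set into its even and odd columns and use subadditivity. Additional matroids help little if they are chosen before the relevance scores.

**Corollary 4.4.** *For each fixed $n\ge2$ there is $\gamma_n>0$ such that, for all large $N$, some set of at most $N$ events has the following property. For every $p$-matchoid $\mathcal J\supseteq\mathcal I_n$ with $p\le\gamma_nN^{1/n}$, there is an additive objective with 0/1 weights whose optimum is $2n-1$ over $\mathcal J$ and $n$ over $\mathcal I_n$.*

*Proof.* By Theorem 4.2 with $d=2$, the family $\mathcal J$ contains a set of $2n-1$ events in one window. Give weight 1 to exactly these events. ∎

## 5. Related Work

The closest work counts the matroids needed for families whose minimal dependent sets are pairs. Fekete, Firla and Spille [9] showed that the matchings of $K_m$ need $\Omega(\log\log m)$ matroids and that $O(\log m/\log\log m)$ suffice. Matchings form a 2-matchoid, so this gives no growing lower bound for matchoids. Kashiwabara, Okamoto and Uno [12] characterized the clique complexes that are intersections of $p$ matroids. Such questions are closely tied to covering graphs by equivalence relations, studied by Alon [1] and by Esperet, Gimbel and King [8]. The one-row case of our problem belongs to this classical setting, and our contribution concerns $n\ge2$.

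Counting graphs whose complements are bipartite shows that some 2-extendible families need $\Omega(N/\log N)$ matroids. There are too few layout constraints for that argument to apply. Saxena, Velusamy and Weinberg [16] called for better tools for determining this number for specific families. We are not aware of earlier lower bounds of our kind for layouts with several rows.

Several of our tools are classical. The count of long lines in Lemma 3.1 adapts the path counting used for bipartite graphs without 4-cycles and 6-cycles [6]. Our lines may form triangles, which is why good triples are needed. The geometry in Lemma 3.4 is standard [15], and the box counting in the Appendix goes back to Erdős [7].

Finally, some algorithms need no matchoid description. They include local search for exchange systems [10], methods for interval and elimination graphs [5], and algorithms for matroid parity [11]. Our lower bounds do not limit these methods, and we do not claim that the ratio $1/3$ is optimal.

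## 6. Future Work

**Three or more rows.** For fixed $n\ge3$, our bounds on $\mu(N;n,n)$ are $\Omega(N^{3/4})$ and $O(N)$. We do not know the correct exponent.

**Intermediate heights.** For $h=2n-d$ with $2\le d\le n$, the exponent lies between $\lfloor d/2\rfloor/n$ and $1/(1+\lfloor\log_2(n/d)\rfloor)$, by Theorems 4.2 and 4.1. Both bounds tend to zero with $d/n$, at different rates.

**Auxiliary elements.** Matroid parity represents each event by several elements of one matroid. It would be useful to know the smallest number of elements per event that a layout constraint requires.

## 7. Conclusions

The 2-system theorem for timeline layouts strengthens to 2-extendibility, but not to any bounded number of matroids per event. With two rows, an exact description takes $\Theta(N^{3/4})$ matroids in the worst case. For any fixed $n\ge2$, one matroid gives a description with $2n$ rows, saving one of those rows takes logarithmically many matroids, and saving a second takes polynomially many.

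## Appendix: Proof of Theorem 4.3

### A.1 The Instance

Fix $n$ and let $D$ be a large integer. Put $m=2^D$, $\kappa=\lceil2^{\sqrt D}\rceil\ge2n$ and $K=\kappa^3$. The instance consists of $m$ consecutive segments. Segment $i$ holds a copy of $G(K,n-1)$, whose root group we call $Y_i$, followed by a group $X_i$ of $K$ $A$-events. There are $2^{D+O_n(\sqrt D)}$ events.

Consider a $p$-matchoid that is an $(n,2n-1)$-description. We must show that $p\ge(1/4-o(1))D$, so we may assume $p\le D$.

Let $Q$ be one of the groups $X_i,Y_i$. A flat of rank $n$ is *rich in $Q$* if it contains at least $\kappa^2$ events of $Q$. An event of $Q$ is *ambiguous* if it lies in two such flats of the same matroid.

**Lemma A.1.** *At most a $2np/\kappa$ fraction of $Q$ is ambiguous.*

*Proof.* Fix a matroid $M$ with $g$ flats rich in $Q$, and let $\sigma=|E(M)\cap Q|$. All $n$-sets are independent, so two flats of rank $n$ share at most $n-1$ events. Any $g'$ rich flats, with $1\le g'\le2\kappa$, therefore cover at least
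$$g'\kappa^2-\tbinom{g'}2(n-1)>g'\kappa^2/2$$
events of $Q$. Since $|Q|=\kappa^3$, this forces $g<2\kappa$, and then $g\le2\sigma/\kappa^2$. So $M$ makes at most $\binom g2(n-1)\le2n\sigma/\kappa$ events ambiguous. Summing over $M$, with $\sum\sigma\le pK$, proves the lemma. ∎

### A.2 Forcing Rich Flats

We use the following standard inequality.

**Lemma A.2.** *Let $\Omega\subseteq[K]^t$ have density $\delta$. Draw $s$ independent uniform values for each coordinate. With probability at least $\delta^{s^t}$, the box formed by all their combinations lies in $\Omega$.*

*Proof.* Let $\delta_i$ be this probability when the first $i$ coordinates receive $s$ values and the others receive one. Condition on all coordinates except the $i$th. Its $s$ values then succeed independently, with a common probability whose mean is $\delta_{i-1}$. Jensen's inequality gives $\delta_i\ge\delta_{i-1}^s$, and $\delta_0=\delta$. ∎

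For $y<x$, call $(a,b)\in X_x\times Y_y$ *joined* if some matroid has a flat of rank $n$ that contains both events and is rich in both groups.

**Lemma A.3.** *As $D\to\infty$, the fraction $\varepsilon$ of pairs that are not joined tends to zero, uniformly in $y<x$.*

*Proof.* A *trial* chooses $a\in X_x$, $b\in Y_y$, a root-to-leaf path in segment $y$, and one event from each group at levels $1,\dots,n-1$ of the path. Regard $a$ and $b$ as the two positions of level 0. A trial then has $n$ levels with two positions each. Trials correspond to points of $[K]^t$, where $t=3n-1$.

The $2n$ events of a trial are crowded. For each trial, choose a matroid and one of its circuits among these events. Let every event number the matroids containing it by distinct integers from $1$ to $p$. The *color* of a trial records, at each position, 0 if the event is outside the chosen circuit, and otherwise the number that this event gives to the chosen matroid.

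Among trials whose pair $(a,b)$ is not joined, some color class $\Omega$ has density $\delta\ge\varepsilon/(p+1)^{2n}$ in $[K]^t$. Let $S$ be the set of nonzero positions of its color, so $|S|\ge n+1\ge2$. Call a level *double* if both its positions are in $S$.

Put $s=n+1$. Suppose that a box lies in $\Omega$ and has $s$ distinct values in each coordinate. We claim that its events in $X_x\cup Y_y$ lie in one flat of rank $n$.

Fix a path of the box. If two trials of the box on this path differ in one event, their circuits share an event. Having the same color, they then use the same matroid. Their circuits are equal or differ by one exchange, so they have the same closure. Consequently, all box events at positions of $S$ on this path together have rank $|S|-1$ in a single matroid.

Let $\ell$ be the smallest level meeting $S$, and fix a path of the box down to level $\ell$. All its extensions in the box use the same matroid $M$, because they share the events at level $\ell$. As we extend the path, let $Z_i$ be the set of box events at positions of $S$ on levels at most $i$. Then $r(Z_\ell)\ge n$.

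At a double level $i>\ell$, consider two children available in the box. By (3), their box events together have rank at least $2n$, whereas $r(Z_{i-1})\le|S|-1<2n$. So we can choose a child for which $r(Z_i)>r(Z_{i-1})$. If there are $j$ double levels greater than $\ell$, this gives
$$|S|-1\ge r(Z_\ell)+j\ge n+j .$$

On the other hand, $|S|\le(n-\ell)+j+1$, and equality requires level $\ell$ to be double. It follows that $\ell=0$, that level 0 is double, and that $r(Z_0)=n$. This proves the claim.

The flat $\mathrm{cl}(Z_0)$ contains a pair that is not joined, so it fails to be rich in $X_x$ or in $Y_y$. Now draw a box at random. In either group, the first $n$ samples, if distinct, determine at most $p$ flats of rank $n$, one per matroid. The last sample falls into one of these that is not rich with probability at most $p/\kappa$. Some coordinate has a repeated value with probability at most $ts^2/\kappa$. Lemma A.2 therefore yields
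$$\varepsilon\le(p+1)^{2n}\left(\frac{2p+ts^2}{\kappa}\right)^{1/s^t}.$$
This tends to zero, since $p\le D$, $\kappa\ge2^{\sqrt D}$, and $s,t$ depend only on $n$. ∎

### A.3 Counting Scales

A *label* is a pair $\phi=(M,F)$, where $F$ is a flat of rank $n$ in $M$. An event of a group $Q$ *carries* $\phi$ if $F$ is the only flat of $M$ that is rich in $Q$ and contains the event. Let $\alpha_\phi(x)$ and $\beta_\phi(y)$ be the fractions of $X_x$ and $Y_y$ that carry $\phi$. These numbers have three properties.

1. $\sum_\phi\alpha_\phi(x)\le p$ and $\sum_\phi\beta_\phi(y)\le p$, since an event carries at most one label per matroid.
2. For $y<x$, $\ \sum_\phi\alpha_\phi(x)\beta_\phi(y)\ge1-o(1)$. Indeed, joined events that are not ambiguous carry a common label, and Lemmas A.1 and A.3 apply.
3. For $x<y$, $\ \alpha_\phi(x)\beta_\phi(y)=0$. Otherwise, by (F), a flat of rank $n$ would contain $2n$ independent events.

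Let $I$ range over the dyadic intervals of $\{1,\dots,m\}$ of length at least 2, with left half $I^-$ and right half $I^+$. Extend $\alpha_\phi$ and $\beta_\phi$ additively to sets, and define
$$\Phi_\phi(I)=\frac2{|I|}\,\beta_\phi(I^-)\,\alpha_\phi(I^+)\ \le\ \min\{\beta_\phi(I^-),\,\alpha_\phi(I^+)\}.$$
By property 2, $\sum_\phi\Phi_\phi(I)\ge(1-o(1))|I|/2$. Summing over the $D$ interval lengths gives
$$\sum_{I,\phi}\Phi_\phi(I)\ge(1-o(1))\,Dm/2 .$$

Fix a label with $\alpha_\phi\not\equiv0$, and let $z$ be the least index with $\alpha_\phi(z)>0$. By property 3, $\beta_\phi$ vanishes beyond $z$. So $\Phi_\phi(I)>0$ implies $z\in I$. As $I$ ranges over the intervals containing $z$, the halves that avoid $z$ are pairwise disjoint. Bounding $\Phi_\phi(I)$ by the term for that half, we obtain
$$\sum_I\Phi_\phi(I)\le\sum_x\alpha_\phi(x)+\sum_y\beta_\phi(y).$$

By property 1, the sum over all labels is at most $2pm$. Hence $p\ge(1/4-o(1))D$. With $N$ events available we may take $D=(1-o(1))\log_2N$, which proves the lower bound. Theorem 4.1 supplies the matching upper bound. ∎
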